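# SUBSPACE RECOVERY FROM BINARY RULES THAT NEVER REPEAT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hidden linear rule moves inside an unknown $k$-dimensional subspace of $\mathbb R^d$ and labels one Gaussian input at each of $N$ times. Independent rules reveal nothing about the subspace, whereas rules used twice identify it. We ask how much can be learned when the rule drifts, so that none is used twice. For every rotation-invariant law of the rule sequence, we express the Fisher information through leave-one-out posteriors. We bound it on both sides by cotangent moments of the angle between two posterior draws. For long histories of Gaussian drift with smoothness $\beta$ and correlation time $\tau\gtrsim k$, the minimax squared projector risk has order

$$\min\Big\{1,\ \frac{kd}{N}\Big[\Big(\frac k\tau\Big)^{\beta/(\beta+1)}+\frac{kd}N\Big]\Big\}.$$

The constants are free of $d,k,N,\tau$, and a polynomial-time estimator attains the rate. We assume $d\ge2k$ and a minimum rank, equal to five when $\beta\le1$. Correlation alone does not determine the information: a jumping rule and a diffusing rule with identical latent autocovariances carry information proportional to $\tau$ and to $\tau^{1/3}$, respectively.

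## 1 INTRODUCTION

Suppose that a stream of inputs is labeled by a changing halfspace whose normal stays in a fixed, unknown subspace. Anonymous (2026) shows that two uses of each hidden rule identify the subspace, and computes the exact information in a pair. For longer histories, that paper gives the risk of a lag-one spectral statistic in terms of the first two autocovariances of the rules.

Those results suggest two possible sources of information: exact repetition, and correlation between nearby rules. A drifting rule separates them, since it can be strongly correlated without ever repeating. We ask what its history is worth. The answer depends on how precisely the *other* labels locate the current rule.

**Previous work.** The closest work is Anonymous (2026), whose loss, coordinates and regularity argument we adopt. Its minimax theorem concerns independent pairs in fixed dimension. Gulluk et al. (2021) and Niu et al. (2024) recover shared subspaces from nonlinear tasks by moments. Cai et al. (2026) prove matching bounds for classification with a fixed noisy link. For well-spread tasks of at least order $k$ examples each, their squared operator-norm rate is $kd/N$. Aliakbarpour et al. (2024) treat realizable halfspace tasks without distributional assumptions, and Yang and Wu (2026) compute the subspace information in Gaussian regression tasks. In all of these minimax and sample-complexity results, the examples of a task share one rule.

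Prediction under drift is studied by Hanneke et al. (2015) and Ma et al. (2026), among others. A cube-root law for tracking a diffusing perceptron is known in statistical mechanics (Vicente et al., 1998). These works estimate the moving rule. Here its whole path is a nuisance parameter. We know of no earlier minimax rate for the subspace in that setting.

Several ingredients are borrowed. Comparing two posterior draws is classical in perceptron theory (Opper and Haussler, 1991). Our correction is the update of binary iterative hard thresholding (Jacques et al., 2013; Matsumoto and Mazumdar, 2022; Chen and Yuan, 2024), and the counting argument in Appendix B.3 follows that literature. Thekumparampil et al. (2021) alternate between task vectors and their span. We also use a square-root inequality (Lions and Villani, 1995) and a mixture over a net (Yang and Barron, 1999).

**Our results.** Theorem 3.1 applies to arbitrary rotation-invariant temporal laws. Informally, a label carries information $1/(k\sigma)$ when the other labels locate its rule to angle $\sigma$. Theorem 3.2 bounds the information of every Gaussian law by a convex program in its covariance. Theorem 3.3 determines the minimax risk under drift, where $\sigma=(k/\tau)^{\beta/(\beta+1)}$. For long histories this risk is below $kd/N$ by a factor of order $\sigma$, although no two examples share a rule. Section 5 separates jumps from diffusion and shows that the lag-one statistic loses an unbounded factor.

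## 2 Model and preliminaries

Let $d>k\ge3$. The unknown projector is $P=UU^\top$, where $U$ is a $d\times k$ orthonormal frame with range $S$. Let $w_1,\dots,w_N$ be random unit vectors in $\mathbb R^k$ whose joint law is invariant under a common orthogonal transformation. Independently, let $X_t$ be iid $N(0,I_d)$. We observe

$$(X_t,Y_t)_{t\le N},\qquad Y_t=\operatorname{sgn}(u_t^\top X_t),\qquad u_t=Uw_t. \tag{2.1}$$

The loss and minimax risk over rank-$k$ projectors are

$$L(Q,P)=\frac{\|Q-P\|_F^2}{2k}=\frac{\|(I-Q)P\|_F^2}{k},\qquad R_N^*=\inf_{\widehat P}\sup_P\mathbb E_PL(\widehat P,P).$$

Estimators may use the law of the rule sequence. We write $|\cdot|$ for Euclidean norm and $\|\cdot\|$ for operator norm. Standard Gaussian measure is $\gamma$, and uniform probability measure on the sphere is $\nu$.

Put $Z_t=Y_tX_t$ and $A_t=U^\top Z_t$. The *leave-one-out posterior* $\mu_t$ is the law of $w_t$ given $A_{-t}=(A_s)_{s\ne t}$. For a probability measure $\mu$ on the sphere of $\mathbb R^k$, define

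$$p_\mu(x)=\mu\{w:w^\top x>0\},\qquad J(\mu)=2\int\frac{|\nabla p_\mu|^2}{p_\mu}\,d\gamma,$$

with $0/0=0$, and $J(\mu)=\infty$ if $p_\mu\notin H^1(\gamma)$. Set

$$J_t=\mathbb EJ(\mu_t),\qquad \mathcal I=\frac1k\sum_{t=1}^NJ_t. \tag{2.2}$$

**Proposition 2.1 (Information of a history).** *If $\mathcal I<\infty$, experiment (2.1) is differentiable in quadratic mean. Its Fisher information along a projector tangent $D$ is $\mathcal I\|D\|_F^2/2$. In particular, the coefficient $\mathcal I$ does not depend on $d$.*

Appendix A.1 gives the proof. The next lemma explains why a good guess of the rule makes a label more useful.

**Lemma 2.2 (Correction of a guess).** *Fix unit vectors $u,\hat u$, let $X$ be standard Gaussian, and put $Z=\operatorname{sgn}(u^\top X)X$. Then*

$$\Gamma=\hat u+\sqrt{2\pi}\,\mathbf 1\{\hat u^\top Z<0\}Z \tag{2.3}$$

*satisfies $\mathbb E\Gamma=u$ and $\operatorname{Cov}\Gamma\preceq2\pi|\hat u-u|\,I$.*

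*Proof.* We have $\Gamma=\hat u+\sqrt{\pi/2}\,\{\operatorname{sgn}(u^\top X)-\operatorname{sgn}(\hat u^\top X)\}X$, which gives the mean. The signs disagree with probability $q\le|\hat u-u|/2$. Disagreement depends only on the polar angle of $X$ in a plane containing $u,\hat u$. Hence $\mathbb E[XX^\top;\text{disagreement}]$ is block diagonal, has trace $2q$ on that plane, and equals $qI$ on its complement. □

## 3 Fisher information and minimax risk

Let $\theta_t$ be the angle between two conditionally independent draws from $\mu_t$.

**Theorem 3.1 (Information and predictability).** *The following hold for every law in Section 2.*

*(a) If $\mathbb E\sin^{-3}\theta_t<\infty$ and $M_t=\mathbb E[\cot\theta_t+3\cot^3\theta_t]$, then*

$$\frac2\pi\,\mathbb E\cot\theta_t\le J_t\le3\min\{M_t,M_t^{1/3}\}.$$

*(b) If a unit vector $\hat w(A_{-t})$ lies within $\varepsilon\le1/2$ of $w_t$ with probability at least $3/4$, then $J_t\ge c/\varepsilon$ for a universal $c>0$.*

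*(c) Let $k\ge5$, and let $\mathcal G$ be any $\sigma$-field for which $A_{-t}$ is measurable. If the law of $w_t$ given $\mathcal G$ has $\nu$-density at most $B^{k-1}$, with $B$ measurable for $\mathcal G$, then $J_t\le7\,\mathbb EB$.*

*Proof outline.* Restrict $p_\mu$ to a random ellipse of inputs. This gives a stationary periodic process whose covariance depends only on the two-draw angle. The denominator $p_\mu$ can vanish, and we control it by interpolating between the second derivative of the process and the total variation of its square root. See Appendices A.2 and A.3. □

For one pair with a common rule, the lower bound in (a) gives $8/\{\pi^2k(k-2)\}$. This is the exact information of Anonymous (2026) with its factor $F_k$, which tends to one as $k$ grows, removed.

A *Gaussian law* has $w_t=v_t/|v_t|$, where the $k$ coordinate sequences of $(v_t)$ are independent $N(0,\Sigma)$ and $\Sigma$ is an $N\times N$ correlation matrix.

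**Theorem 3.2 (Gaussian laws).** *There is a universal $C$ such that, for $k\ge5$ and every $\Sigma$,*

$$\mathcal I\le\frac Ck\sum_{t=1}^N\frac1{\sigma_t},\qquad \sigma_t=\max\Big\{\phi_t:\ \phi\in\mathbb R^N,\ \phi\phi^\top\preceq\Sigma,\ \sum_s|\phi_s|\le k\Big\}.$$

The first constraint makes $\phi$ a plausible perturbation of the path. The second makes it change only about $k$ labels, too few to determine its $k$ coefficients precisely. Appendix B.1 turns this into a posterior density bound.

We say that a Gaussian law *drifts with smoothness $\beta>0$ and correlation time $\tau$* if $\Sigma_{st}=\frac1{2\pi}\int_{-\pi}^\pi e^{i(s-t)\omega}f(\omega)\,d\omega$ for an even $f$ with

$$\Lambda^{-1}\le\frac{f(\omega)}{\tau(1+\tau|\omega|)^{-1-2\beta}}\le\Lambda. \tag{3.1}$$

Sampled Matérn processes are examples, and first-order autoregression has $\beta=1/2$. The rules are almost surely distinct.

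**Theorem 3.3 (Minimax risk under drift).** *Assume (3.1) and put $\sigma=(k/\tau)^{\beta/(\beta+1)}$. There is $C_0=C_0(\beta,\Lambda)$ such that, whenever*

$$k\ge\max\{5,\,2\lceil2\beta\rceil+1\},\quad d\ge2k,\quad\tau\ge C_0k,\quad N\ge C_0\tau(k+\log\tau), \tag{3.2}$$

*we have*

$$\mathcal I\asymp\frac N{k\sigma},\qquad R_N^*\asymp\min\Big\{1,\ \frac{kd}N\Big(\sigma+\frac{kd}N\Big)\Big\}. \tag{3.3}$$

*The implied constants depend only on $\beta,\Lambda$. The estimator of Section 4 attains the upper bound.*

**The lower bound.** Over $\ell$ steps, the path admits a perturbation of height $(\ell/\tau)^\beta$. Equating this with $k/\ell$ gives $\sigma$. Theorem 3.2 and the van Trees inequality then give the term $kd\sigma/N$. Counting the possible label sequences gives $(kd/N)^2$. Appendix B contains both arguments.

## 4 A rate-optimal estimator

Let $\ell$ be the power of two in $[k/\sigma,2k/\sigma)$, so that $(\ell/\tau)^\beta\asymp\sigma$. Cut the history into $n=\lfloor N/\ell\rfloor$ windows, and write $(I,j)$ for position $j\le\ell$ of window $I$. Put

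$$\varepsilon_b=\frac kb\Big(1+\frac dn\Big).$$

There is one round for each power of two $b\le\ell/8$ with $\varepsilon_b\le c_0$, taken in increasing order. Here $c_0$ is a small constant depending on $\beta$. If there is no such $b$, return any projector.

With $h=\ell/b$, round $b$ uses the four batches of positions

$$B_r=\{j\le\ell:\ j\equiv(2r-1)h/8\pmod h\},\qquad r=1,2,3,4.$$

Each has $b$ elements. The largest power of two dividing these positions is $h/8$, so different rounds use different examples.

We maintain a unit guess $\hat u_{I,j}$ at every position, initially arbitrary. Let $\Gamma_{I,j}$ be its correction (2.3). A round has three steps.

1. For $r=1,2$, let $H_r$ be the $d\times n$ matrix with columns $\sqrt{\pi/2}\,b^{-1}\sum_{j\in B_r}Z_{I,j}$. Let $Q_0$ project onto the top $k$ left singular vectors of $H_1$.
2. Let $G$ have columns $b^{-1}\sum_{j\in B_3}\Gamma_{I,j}$. Let $Q$ be a rank-$k$ projector whose range contains that of $GH_2^\top Q_0$.
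3. In each window, fit a polynomial of degree $p=\lfloor\beta\rfloor(\lceil2\beta\rceil-1)$ to $(Q\Gamma_{I,j})_{j\in B_4}$ by least squares. Its normalized values at $1,\dots,\ell$ are the new guesses. A zero value is replaced by a fixed unit vector.

The output is the last $Q$. The computation consists of $O(\log\ell)$ rounds of linear algebra and uses only the data and $k,\tau,\beta$.

**Risk of the estimator.** The corrections are unbiased for vectors in $S$ however poor the guesses are. Errors in the guesses therefore affect only their variance. If the guesses have root mean square error $e$, the subspace loss is of order $kde/(nb)$, and the new guesses have squared error of order $\varepsilon_b(e+\varepsilon_b)$. Doubling $b$ keeps $e\lesssim\varepsilon_b$. Appendix C proves these bounds, including all failure events.

## 5 Correlation does not determine information

Let $\rho=e^{-1/\tau}$, and let $v_1,g_2,g_3,\dots$ be iid $N(0,I_k)$. A *diffusing* rule has $v_t=\rho v_{t-1}+\sqrt{1-\rho^2}\,g_t$. A *jumping* rule independently keeps $v_t=v_{t-1}$ with probability $\rho$, and otherwise takes $v_t=g_t$. The jump times are hidden. In both cases $w_t=v_t/|v_t|$, the vector $v_t$ is standard Gaussian, and $\mathbb Ev_sv_t^\top=\rho^{|s-t|}I_k$.

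**Proposition 5.1 (Jumps and diffusion).** *Under (3.2) with $\beta=1/2$, and with universal constants,*

$$\mathcal I_{\rm jump}\asymp\frac Nk\cdot\frac\tau k,\qquad\mathcal I_{\rm diffusion}\asymp\frac Nk\Big(\frac\tau k\Big)^{1/3}.$$

The proof is in Appendix D.

We can also compare with the lag-one estimator. Under (3.1)–(3.2), ergodicity and invariance make the two limiting matrices in Proposition 5.1 of Anonymous (2026) equal to $h_1I$ and $h_2I$, with $0<h_1\le1/k$ and $|h_2|\le1/k$. By that proposition, $N$ times its conditional risk tends to

$$\frac{(d-k)(1+h_2)}{2h_1^2}\ge\frac25(d-k)k^2.$$

The minimax coefficient has order $kd\sigma$. The lag-one estimator thus loses a factor of at least order $k/\sigma$, which diverges as the drift slows.

## 6 Concluding remarks

Exact repetition is unnecessary for subspace recovery, and autocovariance does not measure the value of a history. For the drifting and jumping laws above, that value is determined by how well each rule can be located from the other labels.

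We have found rates rather than exact constants. We assume noiseless labels, Gaussian inputs, and known $k,\tau,\beta$. The minimax theorem does not cover $\tau<C_0k$ or the small ranks excluded by (3.2). We do not claim that the two sides of Theorem 3.1(a) match for every temporal law, and the result for jumps concerns information only.

## AI USE STATEMENT

An AI system produced the results and text. The proofs have not been formally verified or independently reviewed.

## REFERENCES

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

Anonymous. Subspace recovery from repeated binary rules. Submission to ICLR 2027, 2026.

T. Cai, A. Chakraborty, and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. *arXiv:2610.40713*, 2026.

J. Chen and M. Yuan. Optimal quantized compressed sensing via projected gradient descent. *arXiv:2407.04951*, 2024.

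E. Gassiat and G. Stoltz. The van Trees inequality in the spirit of Hájek and Le Cam. *Statistical Science* 39(4), 2024.

H. I. Gulluk, Y. Sun, S. Oymak, and M. Fazel. Sample efficient subspace-based representations for nonlinear meta-learning. *arXiv:2102.07206*, 2021.

S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. *arXiv:1505.05215*, 2015.

L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory* 59(4), 2013.

P.-L. Lions and C. Villani. Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris* 321, 1995.

M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. *arXiv:2606.11149*, 2026.

N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *arXiv:2207.03427*, 2022.

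X. Niu, L. Su, J. Xu, and P. Yang. Learning with shared representations: Statistical rates and efficient algorithms. *arXiv:2409.04919*, 2024.

M. Opper and D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Physical Review Letters* 66, 1991.

K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Sample efficient linear meta-learning by alternating minimization. *arXiv:2105.08306*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. Vicente, O. Kinouchi, and N. Caticha. Statistical mechanics of online learning of drifting concepts: A variational approach. *Machine Learning* 32, 1998.

K. Yang and Y. Wu. Finite-resolution information in Gaussian covariance sketches. *arXiv:2612.16060*, 2026.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27(5), 1999.

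## A LIKELIHOOD AND INFORMATION

### A.1 Proof of Proposition 2.1

Given the rules, the $Z_t$ are independent with $\gamma$-densities $2\cdot\mathbf 1\{u_t^\top z>0\}$. The $Y_t$ are fair signs independent of them. Thus $(Z_t)$ is sufficient and has density

$$g_P(z)=2^NV(U^\top z_1,\dots,U^\top z_N),\qquad V(a)=\mathbb P(w_t^\top a_t>0\text{ for all }t).$$

Each $w_t$ is uniform, so turning $a_t$ through an angle $\alpha$ changes $V$ by at most $\alpha/\pi$. Hence $V$ is locally Lipschitz wherever no $a_t$ vanishes. By Bayes' formula, $V(a)$ is $p_{\mu_t}(a_t)$ times a function of $a_{-t}$, and $A_t$ has conditional density $2p_{\mu_t}$. Therefore $\mathbb E|\nabla_t\log V(A)|^2=J_t$.

Take $P=\operatorname{diag}(I_k,0)$ and rotate inside coordinate $i$ towards outside coordinate $\alpha$. The formal score is

$$S_{\alpha i}=\sum_tZ_{t\alpha}\,\partial_{ti}\log V(A).$$

The $Z_{t\alpha}$ are iid standard Gaussian and independent of $A$. By invariance, the second-moment matrix of $\nabla_t\log V(A)$ is $(J_t/k)I_k$. So the scores are orthogonal, each with variance $\mathcal I$.

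For regularity we follow Anonymous (2026, Appendix A.3). The rotation acts on $L^2(\gamma)$ as a strongly continuous unitary group $\mathcal U_s$. For $\epsilon>0$, the function $\sqrt{g_P+\epsilon}$ is Lipschitz along almost every orbit. As $\epsilon\downarrow0$, its derivative converges in $L^2$ to $S_{\alpha i}\sqrt{g_P}/2$, by domination. Consequently

$$\mathcal U_s\sqrt{g_P}-\sqrt{g_P}=\int_0^s\mathcal U_r\big(S_{\alpha i}\sqrt{g_P}/2\big)\,dr,$$

and strong continuity gives the $L^2$ derivative. Products of the $k(d-k)$ elementary rotations form a chart. Telescoping the product gives differentiability in that chart, and rotation transports it to every $P$. Each elementary tangent has $\|D\|_F^2=2$. □

### A.2 Two posterior draws

Fix $\mu$, let $w,w'$ be independent draws from it, and write $R=w^\top w'=\cos\theta$. Write $\arcsin x=\sum_{i\text{ odd}}a_ix^i$, and recall that $ia_i\ge ci^{-1/2}$. All moments $\mathbb ER^i=|\mathbb Ew^{\otimes i}|^2$ are nonnegative.

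**Lemma A.1.** *We have $J(\mu)\ge\frac2\pi\sum_{i\text{ odd}}ia_i\mathbb ER^i$. If $\mathbb E\sin^{-3}\theta<\infty$, the sum equals $\mathbb E\cot\theta$, and*

$$J(\mu)\le3\min\{M,M^{1/3}\},\qquad M=\mathbb E[\cot\theta+3\cot^3\theta]=\mathbb E\frac{R+2R^3}{(1-R^2)^{3/2}}.$$

*Proof.* Put $p=p_\mu$. If $X,\widetilde X$ are standard Gaussian vectors with correlation $r$, the Gaussian sign identity gives

$$\operatorname{Cov}(p(X),p(\widetilde X))=\frac1{2\pi}\mathbb E\arcsin(rR). \tag{A.1}$$

The degree-$i$ Hermite component of $p$ therefore has squared norm $a_i\mathbb ER^i/(2\pi)$, and $\int|\nabla p|^2d\gamma=\frac1{2\pi}\sum ia_i\mathbb ER^i$. Since $p(-x)=1-p(x)$ almost everywhere,

$$J(\mu)=\int\frac{|\nabla p|^2}{p(1-p)}\,d\gamma\ge4\int|\nabla p|^2d\gamma.$$

This proves the lower bound. Also $\sum ia_iR^i=\cot\theta$ for $|R|<1$, and the moment assumption permits integration term by term. In particular, it implies $p\in H^1(\gamma)$.

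For the upper bound, take independent standard Gaussians $X,X'$ and set

$$F(\varphi)=p(X\cos\varphi+X'\sin\varphi).$$

This process is stationary on the circle. Let $\langle\cdot\rangle$ average over $X,X'$ and uniform $\varphi$. The argument of $p$ and its velocity are independent standard Gaussians, so $J(\mu)=2\langle F'^2/F\rangle$.

*Second derivative.* For $|r|<1$, the cosine series of $\arcsin(r\cos\varphi)$ has only odd frequencies, and its coefficients have the sign of $r$. Its fourth derivative at zero is $(r+2r^3)(1-r^2)^{-3/2}$. By (A.1), Fubini and Parseval, $F\in H^2$ almost surely and

$$\langle(F-\tfrac12)^2\rangle\le\langle F'^2\rangle\le\langle F''^2\rangle=\frac M{2\pi}=:T. \tag{A.2}$$

Integration by parts on the circle gives $\int F'^4/(F+\epsilon)^2=3\int F'^2F''/(F+\epsilon)$. Apply Cauchy–Schwarz and let $\epsilon\downarrow0$ to obtain

$$\langle F'^4/F^2\rangle\le9T. \tag{A.3}$$

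*Total variation.* On $[0,\pi]$, the indicator of $w^\top(X\cos\varphi+X'\sin\varphi)>0$ decreases if $w^\top X>0$ and increases if $w^\top X<0$. Thus $F=F_1+F_2$, where the summands are monotone with ranges in $[0,q]$ and $[0,1-q]$, and $q=p(X)$. Since $\sqrt F$ is the Euclidean norm of $(\sqrt{F_1},\sqrt{F_2})$, its variation on $[0,\pi]$ is at most $\sqrt q+\sqrt{1-q}\le\sqrt2$. By stationarity,

$$\langle|F'|/\sqrt F\rangle\le2\sqrt2/\pi<1. \tag{A.4}$$

*Interpolation.* Hölder's inequality, (A.3) and (A.4) give

$$\langle F'^2/F\rangle\le\langle F'^4/F^2\rangle^{1/3}\langle|F'|/\sqrt F\rangle^{2/3}\le(9T)^{1/3}.$$

Alternatively, write $F'^2/F=2F'^2+(1-2F)F'^2/F$. Then (A.2), (A.3) and Cauchy–Schwarz give $\langle F'^2/F\rangle\le8T$. Substituting $T=M/(2\pi)$ finishes the proof. □

### A.3 Proof of Theorem 3.1

Part (a) follows from Lemma A.1 and concavity of $\min\{x,x^{1/3}\}$ on $[0,\infty)$.

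For (b), two applications of Cauchy–Schwarz give

$$\mathbb E\cos^i\theta_t=\mathbb E\big|\mathbb E[w_t^{\otimes i}\mid A_{-t}]\big|^2\ge\big\{\mathbb E(w_t^\top\hat w)^i\big\}^2.$$

For odd $i\le1/(2\varepsilon^2)$, the last expectation is at least $\frac34(1-\varepsilon^2/2)^i-\frac14\ge\frac5{16}$. Summing these terms in Lemma A.1 gives $c/\varepsilon$.

For (c), let $\mu'$ be the posterior given $\mathcal G$. Then $p_{\mu_t}=\mathbb E[p_{\mu'}\mid A_{-t}]$. Convexity of $(g,p)\mapsto|g|^2/p$ gives $J_t\le\mathbb EJ(\mu')$.

Under $\nu$, the squared sine of the angle to a fixed vector is $\operatorname{Beta}(\frac{k-1}2,\frac12)$. This stochastically dominates $\operatorname{Beta}(\frac{k-1}2,1)$, so the sine is at most $\epsilon$ with probability at most $\epsilon^{k-1}$. Two draws from $\mu'$ therefore satisfy

$$\mathbb P(\sin\theta\le\epsilon\mid\mathcal G)\le(B\epsilon)^{k-1},\qquad\mathbb E[\sin^{-3}\theta\mid\mathcal G]\le\frac{k-1}{k-4}B^3\le4B^3.$$

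Thus $M\le12B^3$ and $J(\mu')\le3\cdot12^{1/3}B\le7B$. □

## B PROOF OF THE LOWER BOUNDS

Constants in B.1 are universal. Afterwards they may depend on $\beta,\Lambda$. We use the following standard bound. If a $d\times n$ matrix $E$ has independent centered columns of sub-Gaussian norm at most $\kappa$, then

$$\mathbb P\{\|E\|>C\kappa(\sqrt{d+n}+x)\}\le2e^{-x^2}. \tag{B.1}$$

Indeed, $y^\top Ez$ is $C\kappa$-sub-Gaussian for unit $y,z$, and one takes a union bound over nets (Vershynin, 2018, Section 4.4).

### B.1 Proof of Theorem 3.2

Fix $t$ and a maximizing $\phi$. We have $0<\sigma_t\le1$, where positivity follows by taking a small multiple of column $t$ of $\Sigma$. Since $\phi\phi^\top\preceq\Sigma$, we can write

$$v_s=r_s+\phi_s\zeta,$$

with $\zeta\sim N(0,I_k)$ independent of the centered Gaussian sequence $r$. In this subsection, $X_s$ denotes the $k$ inside coordinates of the input.

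Let $\mathcal G$ be generated by $r$ and $(X_s,Y_s)_{s\ne t}$. Among these labels, only those in $\mathcal T=\{s\ne t:\phi_s\ne0\}$ depend on $\zeta$. Let $\Pi$ be the probability of their observed values, given $r$ and the inputs. The posterior density of $\zeta$ is at most its prior density divided by $\Pi$.

*The prior density.* Put $a=|r_t|/\sigma_t$. Given $r$, the direction of $r_t+\sigma_t\zeta$ has $\nu$-density at most

$$\frac{\int_0^\infty x^{k-1}e^{-(x-a)^2/2}dx}{\int_0^\infty x^{k-1}e^{-x^2/2}dx}\le\{C(1+a/\sqrt k)\}^{k-1}.$$

Here we used $x^{k-1}\le2^{k-1}(|x-a|^{k-1}+a^{k-1})$ and the lower bound $(c\sqrt k)^{k-1}$ for the denominator. Theorem 3.1(c) now yields

$$J_t\le\frac C{\sigma_t}\,\mathbb E[\Xi W],\qquad\Xi=1+|r_t|/\sqrt k,\qquad W=\Pi^{-1/(k-1)}. \tag{B.2}$$

*The probability of the labels.* For $\lambda\ge1$, define

$$E_\lambda=\Big\{|\zeta|\le\lambda^{1/5}\sqrt k,\quad\sum_s\frac{|\phi_s|}{|v_s|}\le\lambda\sqrt k\Big\}.$$

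We have $\mathbb E|\zeta|^{20}\le Ck^{10}$ and $\mathbb E|v_s|^{-4}=1/\{(k-2)(k-4)\}$. Since $\sum|\phi_s|\le k$, Minkowski's and Markov's inequalities give $\mathbb P(E_\lambda^c)\le C\lambda^{-4}$.

Put $\delta=\sqrt k/\lambda$. Choose a $\delta$-net $\mathcal N$ of the ball of radius $\lambda^{1/5}\sqrt k$, with $|\mathcal N|\le(3\lambda^{6/5})^k$. Given $r$ and the inputs, define a probability distribution on label vectors by

$$q(y)=\frac1{|\mathcal N|}\sum_{z\in\mathcal N}\prod_{s\in\mathcal T}\Big[1+\exp\Big\{-\frac{y_s(r_s+\phi_sz)^\top X_s}{\delta|\phi_s|}\Big\}\Big]^{-1}.$$

Summing over the possible labels shows that $\mathbb E[q(Y)/\Pi]\le1$.

Condition on $(r,\zeta)$ in $E_\lambda$, and keep only the net point $z$ nearest to $\zeta$. With $\Delta=(z-\zeta)/\delta$, its $s$th exponent at the true labels is at most

$$|\Delta^\top X_s|-\frac{|v_s^\top X_s|}{\delta|\phi_s|}.$$

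Resolve $X_s$ along and across $v_s$. Since $|\Delta|\le1$, the expected exponential is at most

$$\mathbb Ee^{|g|}\cdot\mathbb E\exp\Big\{|g|-\frac{|v_s||g|}{\delta|\phi_s|}\Big\}\le\frac{C\delta|\phi_s|}{|v_s|},\qquad g\sim N(0,1).$$

The last step uses boundedness of $e^{|g|-g^2/2}$. The inputs are independent, so

$$\mathbb E[\mathbf 1_{E_\lambda}/q(Y)]\le|\mathcal N|e^{C\delta\lambda\sqrt k}\le(C\lambda^{6/5})^k.$$

Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{E_\lambda}\Pi^{-1/2}]\le(C\lambda^{6/5})^{k/2}$. Jensen's inequality with exponent $4/(k-1)\le1$ then gives

$$\|\mathbf 1_{E_\lambda}W\|_{L^2}\le(C\lambda^{6/5})^{k/(k-1)}\le C\lambda^{3/2}.$$

Also $\|\Xi\mathbf 1_{E_\lambda^c}\|_{L^2}\le\|\Xi\|_{L^{16}}\mathbb P(E_\lambda^c)^{7/16}\le C\lambda^{-7/4}$. Split the expectation over $E_1$ and the sets $E_{2\lambda}\setminus E_\lambda$ to get

$$\mathbb E[\Xi W]\le C+C\sum_{\lambda=1,2,4,\dots}\lambda^{3/2-7/4}\le C.$$

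Together with (B.2) and (2.2), this proves the theorem. □

### B.2 The information term

Assume (3.1)–(3.2), with $C_0$ large enough that $\ell\le\tau$. For $s\in\mathbb Z$, let $\psi_s=(\sin x/x)^2$ at $x=(s-t)/\ell$. Then $\psi_t=1$ and $\sum_s\psi_s=\pi\ell$. Its Fourier series satisfies $|\widehat\psi(\omega)|=\pi\ell(1-\ell|\omega|/2)_+$. Thus

$$\frac1{2\pi}\int\frac{|\widehat\psi|^2}f\le C(\tau/\ell)^{2\beta}\le C\sigma^{-2}.$$

Parseval and Cauchy–Schwarz give $(\sum_{s=1}^Nx_s\psi_s)^2\le C\sigma^{-2}x^\top\Sigma x$ for all $x\in\mathbb R^N$. So $c\sigma\psi$, restricted to $1,\dots,N$, is feasible in Theorem 3.2. Therefore

$$\mathcal I\le CN/(k\sigma). \tag{B.3}$$

Use the graph chart

$$P(T)=[I;T]\,G\,[I;T]^\top,\qquad G=(I+T^\top T)^{-1},\qquad T\in\mathbb R^{(d-k)\times k}.$$

Its lower-left block is $\Psi(T)=TG$, and $L(Q,P(T))\ge\|Q_{21}-\Psi(T)\|_F^2/k$. Differentiation gives

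$$\tfrac12\|DP[V]\|_F^2=\operatorname{tr}\{GV^\top(I+TT^\top)^{-1}V\}\le\|V\|_F^2,$$

$$D\Psi[V]=VG-TG(V^\top T+T^\top V)G.$$

Hence each entry of $T$ has information at most $\mathcal I$, and $\partial\Psi_{\alpha i}/\partial T_{\alpha i}\ge1-3\|T\|^2$.

Give the entries independent densities $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, where $a=c/\sqrt d$. By (B.1), we can choose $c$ so that $\mathbb E\|T\|^2\le1/6$. Each prior has information $\pi^2/a^2$.

For such a prior in a one-parameter model differentiable in quadratic mean, the van Trees inequality bounds the Bayes squared error for a smooth target $\Psi$ below by $(\mathbb E\Psi')^2$ divided by the sum of the prior information and the mean model information (Gassiat and Stoltz, 2024). Apply it to each entry conditionally on the others. Averaging by Jensen's inequality and summing gives

$$R_N^*\ge\frac{d-k}{4(\mathcal I+Cd)}. \tag{B.4}$$

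By (B.3) and $d\ge2k$, this is at least $c\min\{1,kd\sigma/N\}$.

### B.3 The counting term

It remains to treat $kd/N\ge\sigma$. Put $x=N/(kd)$. Since $N\ge k\tau$,

$$d/k\ge\sigma\tau/k=\sigma^{-1/\beta}.$$

Thus $x\le(d/k)^\beta$, and $d\ge3k$ when $C_0$ is large.

For $T\in\mathbb R^{(d-2k)\times k}$ with $\|T\|\le1$, consider the orthonormal frame

$$U_T=2^{-1/2}\big[I;\ T;\ (I-T^\top T)^{1/2}\big].$$

Its projector has an off-diagonal block $T/2$. Put $D=k(d-2k)\ge kd/3$. By (B.1), the set $\|T\|\le1$ contains half of a cube of side $c/\sqrt d$. A Frobenius ball of radius $\epsilon\sqrt k$ has volume at most $(C\epsilon/\sqrt d)^D$. There is therefore an $\epsilon\sqrt k$-separated family of at least $(c_1/\epsilon)^D$ such matrices. Their projectors are $\epsilon\sqrt{k/2}$-separated.

Draw $T$ uniformly from this family and reveal all $w_t$. Given these and the inputs, the labels $\operatorname{sgn}(X_t^\top U_Tw_t)$ specify a cell of an arrangement of $N$ hyperplanes in $\mathbb R^{dk}$. There are at most $\sum_{i\le dk}\binom Ni\le\{e(1+x)\}^{dk}$ cells.

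Choose $\epsilon$ so that $(c_1/\epsilon)^D=2\{e(1+x)\}^{dk}$. Every decoder then misses $T$ with probability at least $1/2$. Decoding by the nearest projector shows that $R_N^*\ge\epsilon^2/32$. Finally,

$$\epsilon\ge c(1+x)^{-1-2k/(d-2k)}\ge\frac c{1+x},$$

because $x\le(d/k)^\beta$ and $d\ge3k$. Thus $R_N^*\ge c\min\{1,(kd/N)^2\}$. This completes the lower bound on the risk in (3.3). □

## C PROOF OF THE UPPER BOUND

### C.1 Regularity within a window

**Lemma C.1.** *In each window there is a random vector polynomial $\pi$ of degree at most $p$ such that, for $1\le j\le\ell$,*

$$\mathbb E|w_j-\pi(j)|^2\le C\sigma^2,\qquad\mathbb E|w_j-w_1|^2\le C(\ell/\tau)^{\min\{1,2\beta\}}.$$

*Proof.* Write $\mathsf n(x)=x/|x|$, so that $|\mathsf n(x)-\mathsf n(y)|\le2|x-y|/|x|$. Suppose that $v_j-y$ has iid centered Gaussian coordinates of variance $\eta^2$. Cauchy–Schwarz and $k\ge5$ give

$$\mathbb E|w_j-\mathsf n(y)|^2\le C\eta^2. \tag{C.1}$$

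By (3.1),

$$\int\min\{1,\ell|\omega|\}^2f(\omega)\,d\omega\le C(\ell/\tau)^{\min\{1,2\beta\}}. \tag{C.2}$$

Taking $y=v_1$ proves the second assertion.

Use the spectral representation $v_j=\int e^{ij\omega}d\xi(\omega)$. Discard frequencies above $1/\ell$, and replace the remaining exponentials by their Taylor polynomials of degree $\lfloor\beta\rfloor$. This gives a real Gaussian polynomial $\bar v+D(j)$, with $D(0)=0$. The coordinate variance of the remainder is at most

$$\int\min\{1,\ell|\omega|\}^{2\lfloor\beta\rfloor+2}f(\omega)\,d\omega\le C(\ell/\tau)^{2\beta}\le C\sigma^2.$$

By (C.1), it suffices to approximate $\mathsf n(\bar v+D(j))$. If $\beta<1$, then $D=0$ and we are done.

Otherwise let $q=\lceil2\beta\rceil$. The coordinates of $D(j)$ have variance at most $C\ell/\tau$, by (C.2). Those of $\bar v$ have variance at least $1/2$ when $C_0$ is large.

The Taylor polynomial of $y\mapsto\mathsf n(x+y)$ of degree $q-1$ has error at most $C_q(|y|/|x|)^q$. To see this, work in the plane of $x,y$. Use Taylor's theorem when $|y|\le|x|/2$, and bound each term separately otherwise.

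Substituting $x=\bar v$ and $y=D(j)$ gives a polynomial in $j$ of degree at most $p$. Since $k\ge2q+1$, the variable $\sqrt k/|\bar v|$ has a bounded moment of order $2q+1/2$. Hölder's inequality bounds the mean squared error by $C(\ell/\tau)^q\le C\sigma^2$. □

### C.2 Coverage of the subspace

Let $W_j$ be the $d\times n$ matrix with columns $u_{I,j}$, and put $s=\sqrt{n/k}$. Let $\mathcal E$ be the event that the top $k$ singular values of $W_1$ lie in $[0.9s,1.1s]$ and that $\|W_j-W_1\|\le s/10$ for every $j\le\ell$.

**Lemma C.2.** *Under (3.2), $\mathbb P(\mathcal E^c)\le CN^{-2}$.*

*Proof.* Identify $S$ with $\mathbb R^k$ and set $\eta=1/100$. For a small absolute $\delta$, define

$$\widetilde w_t=\frac{v_t}{\max\{|v_t|,\delta\sqrt k\}},\qquad\chi_t=\Big(2-\frac{|v_t|}{\delta\sqrt k}\Big)_+.$$

Both are $(\delta\sqrt k)^{-1}$-Lipschitz in $v_t$, and $|w_t-\widetilde w_t|\le\chi_t$. The chi-square lower tail gives $\mathbb E\chi_t^2\le4(2\sqrt e\,\delta)^k\le\eta^2/k$.

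Form $\widetilde W_j$ from the $\widetilde w_t$. For a fixed unit $x$, consider

$$\Big(\sum_I\chi_{I,j}^2\Big)^{1/2},\qquad|\widetilde W_1^\top x|,\qquad|(\widetilde W_j-\widetilde W_1)^\top x|. \tag{C.3}$$

By invariance and Lemma C.1, for large $C_0$ their $L^2$ norms are respectively at most $\eta s$, within $\eta s$ of $s$, and at most $3\eta s$.

Extend $f$ periodically. A coordinate sampled every $\ell$ steps has spectral density

$$\frac1\ell\sum_{i=0}^{\ell-1}f\Big(\frac{\omega+2\pi i}\ell\Big)\le\frac{C\tau}\ell\sum_{i\ge0}(1+\tau i/\ell)^{-1-2\beta}\le\frac{C\tau}\ell.$$

This bounds the norm of its covariance matrix. Each variable in (C.3) is therefore a Lipschitz function of a standard Gaussian vector, with constant $C\sqrt{\tau/(\ell k)}\le Cs\sqrt{\tau/N}$. By Gaussian concentration, it lies within $\eta s$ of its $L^2$ norm except with probability $2e^{-cN/\tau}$.

Take a union bound over $j$ and an $\eta$-net of at most $300^k$ unit vectors. On the net we obtain

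$$\big||W_1^\top x|-s\big|\le4\eta s,\qquad|(W_j-W_1)^\top x|\le8\eta s.$$

Approximation by net points gives $\mathcal E$. The failure probability is at most $C\tau\,300^ke^{-cN/\tau}$, which is at most $CN^{-2}$ by (3.2). □

### C.3 One round

For the guesses entering round $b$, define

$$e_b^2=\max_{j\le\ell}\frac1n\sum_I\mathbb E\big[\mathbf 1_{\mathcal E}|\hat u_{I,j}-u_{I,j}|^2\big].$$

Condition on a rule path in $\mathcal E$ and on the earlier rounds. The examples in the current round are then independent. Put $M_r=b^{-1}\sum_{j\in B_r}W_j$. The conditional means of $H_1,H_2,G$ are $M_1,M_2,M_3$.

Each $M_r$ is within $s/10$ of $W_1$. Its range is therefore $S$, its nonzero singular values lie in $[0.8s,1.2s]$, and

$$x^\top M_2M_3^\top x\ge0.62s^2\qquad\text{for unit }x\in S.$$

*The pilot.* Since $|x^\top Z_t|=|x^\top X_t|$, the columns of $H_r-M_r$ have sub-Gaussian norm at most $C/\sqrt b$. Also $(d+n)/b=\varepsilon_bs^2\le c_0s^2$. For small $c_0$, (B.1) gives $\|H_r-M_r\|\le s/10$ for $r=1,2$, except with probability

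$$4e^{-cnb/k}\le C\{k/(nb)\}^2.$$

On this event $\|(I-Q_0)M_1\|\le s/5$, so $\|(I-Q_0)P\|\le1/4$. For unit $x\in S$,

$$|Q_0H_2M_3^\top x|\ge\tfrac34(0.62s^2)-0.12s^2\ge s^2/3.$$

Thus $M_3H_2^\top Q_0$ has range $S$ and $k$th singular value at least $s^2/3$.

*The subspace.* Since $(I-Q)GH_2^\top Q_0=0$, the preceding bound gives

$$kL(Q,P)\le9s^{-4}\|(G-M_3)H_2^\top Q_0\|_F^2.$$

The columns of $G-M_3$ are independent, centered, and independent of $H_1,H_2$. By Lemma 2.2, column $I$ has second moment at most $2\pi db^{-2}\sum_{j\in B_3}|\hat u_{I,j}-u_{I,j}|$. Because $Q_0$ is independent of $H_2$, each column of $Q_0H_2$ has second moment at most $1+\pi k/(2b)\le3$. Expanding the square and removing the conditioning yields

$$\mathbb E[\mathbf 1_{\mathcal E}L(Q,P)]\le C\frac{kd}{nb}\,e_b+C\Big(\frac k{nb}\Big)^2. \tag{C.4}$$

*The new guesses.* The fit at position $j$ is $\sum_{i\in B_4}a_{ji}Q\Gamma_{I,i}$. Its weights reproduce polynomials of degree at most $p$ and satisfy $|a_{ji}|\le C/b$. Indeed, the normalized Gram matrix of the monomials at the points $i/\ell$ is within $O(1/b)$ of their invertible Gram matrix on $[0,1]$, and $b\ge k/c_0$.

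The error of the fit is

$$Q\sum_ia_{ji}(\Gamma_{I,i}-u_{I,i})+Q\Big(\sum_ia_{ji}u_{I,i}-u_{I,j}\Big)-(I-Q)u_{I,j}.$$

Average the squared norms over $I$ and take expectations on $\mathcal E$. The first term contributes at most $Cke_b/b$, by Lemma 2.2 and conditional independence of $Q$ from batch four. The second contributes at most $C\sigma^2$, by Lemma C.1. For the third, $n^{-1}\|(I-Q)W_j\|_F^2\le2L(Q,P)$.

Normalization at most doubles the error. Since $\sigma\le2k/\ell\le\varepsilon_b$, (C.4) gives

$$e_{2b}^2\le C\varepsilon_b(e_b+\varepsilon_b). \tag{C.5}$$

### C.4 Expected risk

We have $\varepsilon_{\ell/8}\le8\sigma+16kd/N$. Take $C_0$ so large that $8\sigma\le c_0/2$. If there are no rounds, then $kd/N\ge c_0/32$, and the upper bound follows from $L\le1$.

Otherwise put $x_b=e_b/\varepsilon_b$. In the first round $\varepsilon_b>c_0/2$, so $x_b\le4/c_0$. By (C.5), $x_{2b}^2\le C(x_b+1)$, and hence $x_b\le C$ in every round. Apply (C.4) at $b=\ell/8$ and add the failure probability from Lemma C.2:

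$$\sup_P\mathbb E_PL(\widehat P,P)\le C\frac{kd}N\Big(\sigma+\frac{kd}N\Big)+\frac{Ck^2}{N^2}.$$

The last term is absorbed by the first. This proves the risk statement in (3.3).

It remains to bound $\mathcal I$ below. Since it does not depend on $d$, take $d=2k$. Then $k^2/N\le k/\tau\le\sigma$, so $R_N^*\le Ck^2\sigma/N$. Inequality (B.4) gives $\mathcal I\ge cN/(k\sigma)-Ck$. Since $N/(k\sigma)\ge C_0^2k$, enlarging $C_0$ absorbs the subtracted term. Together with (B.3), this proves Theorem 3.3. □

## D JUMPING RULES

The diffusing rule has spectral density $(1-\rho^2)/\{(1-\rho)^2+4\rho\sin^2(\omega/2)\}$. This satisfies (3.1) with $\beta=1/2$ and universal $\Lambda$, so Theorem 3.3 applies. For the jumping rule, we show that $J_t\asymp\tau/k$ at every $t$.

*Upper bound.* Reveal the jump times and all other inputs and labels. Let $m_t$ be the length of the constant block containing $t$, so that $\mathbb Em_t\le1+2\tau$. The posterior of $w_t$ is uniform on a cell $\mathcal C$ cut out by $m_t-1$ great spheres.

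Given the inputs and jump times, each cell occurs with probability equal to its measure. Thus the conditional mean of $1/\nu(\mathcal C)$ is the number of cells, which is at most $2\{e(1+m_t/(k-1))\}^{k-1}$. Jensen's inequality and Theorem 3.1(c) give $J_t\le C(1+\tau/k)\le C\tau/k$.

*Lower bound.* First suppose that $m$ signed inputs in $\mathbb R^k$ share a rule $w$. Use successive batches of sizes $2,4,8,\dots$. After each batch, replace the guess by the normalized average of its corrections (2.3). By Lemma 2.2, the root mean square errors satisfy

$$e_r^2\le8\pi k\,2^{-r}e_{r-1},\qquad e_0\le2.$$

Induction gives $e_r\le16\pi k2^{-r}$, so the final root mean square error is at most $Ck/m$.

Apply this procedure to the $m=\lfloor\tau/20\rfloor$ examples adjacent to $t$ on a side where they exist. With probability at least $e^{-1/20}>0.95$, no jump separates any of them from $t$. Conditionally on that event, Markov's inequality puts the guess within $Ck/\tau$ of $w_t$ with probability at least $0.9$. For large $C_0$, Theorem 3.1(b) applies and gives $J_t\ge c\tau/k$. Summing in (2.2) proves Proposition 5.1. □
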